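\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adv}{\mathrm{adv}}

\begin{document}

\title{On the Capacity of Cascaded Noisy Computations in $d$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to lower order factors, the cost of computing gate by gate on encoded words with noisy cells placed in $\mathbb{Z}^d$. Each bitwise AND or XOR of two $k$-bit words is carried out in $T$ steps by $n$ finite-state cells, which read only their neighbours and fail independently with a fixed probability. Operands are encoded separately. Apart from this, the encoder and the decoder are arbitrary and perfect. A strong converse shows that evaluating all formulas of $M\geq k^C$ gates, for a suitable constant $C$, requires $\rho\,(T\log^2(2\rho T))^d=\Omega(\log M)$, where $\rho=\lceil n/k\rceil$. So no code, linear or not, gives both constant redundancy and constant slowdown, and the capacity of this model is zero in every dimension. A coding theorem, for small noise and rules that depend on position and time, matches the exponent: for $k^C\leq M\leq e^k$, the least cost $\rho T$ is $(\log M)^{1/d+o(1)}$.
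\end{abstract}

\section{Introduction and related works}

Von Neumann's method makes a computation of $M$ gates reliable at a cost of $O(\log M)$ noisy operations per useful one \cite{VonNeumann56,Pippenger85}. The factor is necessary for some functions when the inputs are not encoded \cite{GacsGal94}. In communication, block coding replaces the same factor by a constant. Elias asked whether it can do so in computation, that is, whether computation has a positive capacity \cite{Elias58}.

The question has content only if the perfect encoder and decoder are kept from doing the work. The early papers ensure this by restricting the code. With separately encoded operands, a bit-by-bit device and a bijective decoding of its noiseless output, the rate for AND tends to zero \cite{Elias58,PetersonRabin59,Winograd62}, and Ahlswede proved strong converses \cite{Ahlswede84}. Simon \cite{Simon11} lets the operands be encoded jointly, asks only that encoding and decoding be injective, and obtains a capacity which is positive in general. For a single operation, then, the answer depends on the restrictions chosen.

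The conclusion of \cite{Simon11} mentions cascades of noisy computations and leaves them aside. Cascades make such restrictions unnecessary. If the device must evaluate a long formula, while each encoder sees one operand and the decoder sees one final word, then the work has to be done by the device.

Much is known on the constructive side. Spielman \cite{Spielman96} computes on products of Reed--Solomon codes, with long wires. His approach is developed by Rachlin and Savage \cite{RachlinSavage08}, who also bound the overhead of a single coded step, and by Anshu et al.\ \cite{Anshu26} for adversarial faults. Among devices with local interactions, the automaton of G\'acs and Reif \cite{GacsReif88} runs in real time with polylogarithmic redundancy. Those of G\'acs \cite{Gacs89,Gacs01} reach constant redundancy with a growing slowdown. None of these local constructions makes both factors constant.

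The closest converses concern other settings. Bravyi and K\"onig \cite{BravyiKoenig13} limit the gates that local circuits of constant depth can apply to topological stabilizer codes. Baspin, Fawzi and Shayeghi \cite{Baspin23} prove that a planar quantum memory with error $\eta$ needs redundancy $\Omega(\sqrt{\log(1/\eta)})$, by an argument based on entanglement. The bound of \cite{Bharti26} for quantum memories is an additive logarithm, which wide registers absorb. For classical codes, Krishna and Z\'emor \cite{KrishnaZemor25} show that constant rate and growing distance exclude shallow CNOT gadgets on individual logical bits. We know of no earlier superconstant bound for classical operations on whole words that holds for all codes and all decoders.

Such a bound is proved here for gate-by-gate computation with local interactions in $\mathbb{Z}^d$, and its exponent is shown to be exact for small noise. The model is given in Section~\ref{SecModel}. Section~\ref{SecLocal} contains the main step, a localization theorem: whatever code one starts from, a suitable formula turns it into a mixture of codes in which each cell depends on few of the result bits. Section~\ref{SecReliable} builds reliable devices from known techniques. The coding theorem and its converse are proved in Section~\ref{SecCoding}.

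\section{Model for Cascaded Noisy Computation\label{SecModel}}

Fix a dimension $d\geq1$, an alphabet $\Sigma$ of size $q\geq2$ and a noise level $0<\delta<1$. All constants may depend on these three numbers. Logarithms are natural unless a base is shown. The distance on $\mathbb{Z}^d$ is the $\ell_\infty$ distance. The positions $i\in[k]=\{1,\dots,k\}$ of a word are called {\em lanes}.

\begin{definition}
A {\em processor} of width $k$ consists of:
\begin{enumerate}
\item a set $V\subset\mathbb{Z}^d$ of $n$ {\em cells}; an element of $\Sigma^V$ is a {\em register};
\item an encoder $\{0,1\}^k\to\Sigma^V$, possibly randomized, and a decoder $\Sigma^V\to\{0,1\}^k$, both arbitrary and noiseless;
\item two {\em gadgets}, one for $\wedge$ and one for $\oplus$, each turning two registers into one in $T\geq1$ steps.
\end{enumerate}
At each step of a gadget, every cell computes a symbol from the current symbols of the cells within distance $1$. At the first step it reads these cells in both operands. The rule may depend on the cell and on the step. After each step, every cell is {\em hit} independently with probability $\delta$, and its symbol is then replaced by a uniform one.
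\end{definition}

A {\em formula} is a binary tree whose inner nodes, the gates, are labelled $\wedge$ or $\oplus$. Each leaf receives its own operand in $\{0,1\}^k$, and the gates act lane by lane. The processor encodes each operand separately, runs the proper gadget at each gate with fresh noise, and decodes the register at the root. Bringing two registers together is free.

\begin{definition}
A processor is {\em $M$-reliable} if, for every formula with at most $M$ gates and all operands, it returns the value of the formula with probability at least $2/3$. Its {\em redundancy} is $\rho=\lceil n/k\rceil$ and its {\em cost} is $\rho T$. Let $\Gamma(k,M)$ be the least cost of an $M$-reliable processor of width $k$, or $\infty$ if there is none. The {\em capacity} is
$$\inf_{\gamma\geq1}\ \limsup_{k\to\infty}\ 1/\Gamma(k,k^\gamma).$$
\end{definition}

The cost counts cell updates per useful bit operation. Rounding $n/k$ up changes it by a bounded factor, since reliability forces $q^n\geq\frac23 2^k$.

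\section{Localization of a Noisy Computation\label{SecLocal}}

In this section a processor is fixed. It is not assumed to be reliable, and its decoder plays no part.

A {\em site} is a cell or a lane. Each lane is placed at infinite distance from every other site. For a set $S$ of sites, $S^{+R}$ is the set of sites within distance $R$ of $S$. Thus $|S^{+R}|\leq\beta(R)|S|$, where $\beta(R)=(2R+1)^d$.

Give a formula $\Phi$ independent uniform operands. Its {\em source} is the random array $X$ indexed by sites, in which $(X_v)_{v\in V}$ is the register at the root and $(X_i)_{i\in[k]}$ is the true value of $\Phi$. Geometry enters through the following property.

\smallskip
{\em Locality.} Feed independent copies of $\Phi$ into a formula of depth $h$, and fix the noise in the new gadgets. Then the value of the new source at a site $v$ is a function of the values of the copies on $\{v\}^{+Th}$.

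\begin{definition}
Let $J\subset[k]$, and let $W_i\ni i$, for $i\in J$, be nonrandom sets of sites. A {\em presentation} of $X$ on $J$ with {\em supports} $W_i$ is a finitely valued random variable $\zeta$ coupled with $X$, called the {\em seed}, together with a set $F=F(\zeta)\subset J$ of {\em free} lanes, such that:
\begin{enumerate}
\item given $\zeta$, the bits $X_i$, $i\in F$, are independent and uniform;
\item given $\zeta$, the value at each site $v$ is a function of those $X_i$ for which $i\in F$ and $v\in W_i$;
\item $\Pr(i\in F)\geq1/2$ for all $i\in J$.
\end{enumerate}
It is {\em proper} if, for all $i\in J$, the only lane in $W_i$ is $i$ and $\Pr(i\in F)\geq3/4$. Its {\em load} is the largest number of sets $W_i^{+T}$ that contain a given cell.
\end{definition}

So, given the seed, flipping a free lane $i$ changes the source only inside $W_i$. A single leaf has a proper presentation on $[k]$ with $W_i=V\cup\{i\}$, the seed being the randomness of the encoder. A lane can always be {\em dropped} from $J$, by adding its value to the seed when it is free. The other lanes keep their supports and their probabilities of being free.

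Seeds will be enlarged by {\em pairing}. Let $U$ be uniform on a finite set, $\varphi(U)$ a bit and $\psi(U)$ any function. In each fibre of $\psi$, match as many points with $\varphi=0$ as possible to points with $\varphi=1$. Let $[U]$ be the pair, or the unmatched singleton, that contains $U$. Then
\begin{equation}\label{EqPair}
\Pr([U]\text{ is a singleton})=\sum_y\big|\E\,(-1)^{\varphi(U)}1_{\psi(U)=y}\big| .
\end{equation}
Given that $[U]$ is a particular pair, $\psi(U)$ is constant, $\varphi(U)$ is uniform, and $U$ is a function of $\varphi(U)$.

The plan is to move a support away from any region that does not know its lane, and then to intersect the supports so obtained. This follows the pattern of the cleaning and commutator argument of \cite{BravyiKoenig13}, and of J\'onsson's lemma in universal algebra \cite{Jonsson67}. Since the code has no algebraic structure here, both steps are carried out by pairing.

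\subsection{Moving a support}

Fix a proper presentation of $X$ on $J$ and a radius $R$. For $i\in J$ and a set $S$ of sites, put
$$\adv_i(S)=\E\Big[1_{i\in F}\,\big|\E\big((-1)^{X_i}\mid\zeta,X_{S^{+R}}\big)\big|\Big].$$
Say that $S$ {\em knows} $i$ if $\adv_i(S)>1/4$, and that a site $v$ knows $i$ if $\{v\}$ does. By Jensen's inequality, $\adv_i$ is increasing in $S$. The empty set knows no lane, and any set containing the lane $i$ knows $i$.

\begin{lemma}\label{LemCount}
A set $S$ knows at most $32\,|S^{+R}|\log q$ lanes.
\end{lemma}
\begin{IEEEproof}
Given $\zeta=z$, the free bits are independent, so
$$\sum_{i\in F}I(X_i;X_{S^{+R}}\mid\zeta=z)\leq|S^{+R}|\log q .$$
By Pinsker's inequality, a bit $B$ has divergence at least $\frac12(\E(-1)^B)^2$ from a uniform bit. Apply this to the conditional laws of the $X_i$, average, and use the Cauchy--Schwarz inequality. The result is $\sum_i\adv_i(S)^2\leq2|S^{+R}|\log q$.
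\end{IEEEproof}

For $i\in J$, define
$$K_i=\{j\in J: W_j\cap W_i^{+2R}\neq\emptyset\},\qquad Y_i=\bigcup_{j\in K_i}W_j .$$
Call $J'\subset J$ {\em separated} if the sets $Y_i^{+R}$, $i\in J'$, are pairwise disjoint.

\begin{lemma}\label{LemClean}
Let $J'$ be separated. For each $i\in J'$, let $S_i\subset W_i^{+R}$ be a set that does not know $i$. Then $X$ has a presentation on $J'$ with supports $Y_i\setminus S_i^{+R}$.
\end{lemma}
\begin{IEEEproof}
Since $K_i\subset Y_i$, the sets $K_i$, $i\in J'$, are disjoint. Given $\zeta$, the vectors $U_i=(X_j)_{j\in K_i\cap F}$ are therefore independent and uniform. The vector $U_i$ affects only sites of $Y_i$. It determines $X$ on $S_i^{+R}$, because $S_i^{+R}\subset W_i^{+2R}$.

Add to the seed all free bits outside these $K_i$. For $i\in J'\setminus F$, add $U_i$. For $i\in J'\cap F$, add $[U_i]$, formed with $\varphi=X_i$ and $\psi=X_{S_i^{+R}}$. Declare $i$ free when $[U_i]$ is a pair.

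Given the new seed, the $U_i$ are still independent. Each is constant or is a function of the uniform bit $X_i$, and $X$ is constant on $S_i^{+R}$. This gives conditions 1 and 2. By (\ref{EqPair}), lane $i$ is free with probability $\Pr(i\in F)-\adv_i(S_i)\geq1/2$. Finally, $i\notin S_i^{+R}$, since $S_i$ does not know $i$.
\end{IEEEproof}

\subsection{Intersecting supports}

For a binary $\mu\times t$ matrix $U$, let $\mathrm{GIP}(U)=\bigoplus_{s=1}^{\mu}\bigwedge_{j=1}^tU_{sj}$. We use the following discrepancy bound.

\begin{theorem}[Babai, Nisan and Szegedy \cite{BNS92}]\label{ThBNS}
Let $t\geq2$ and let $U$ be uniform. If $f_1,\dots,f_t$ take values in $\{0,1\}$ and $f_j$ does not depend on column $j$, then
$$\Big|\E\,(-1)^{\mathrm{GIP}(U)}\prod_jf_j(U)\Big|\leq\exp(-4^{1-t}\mu).$$
\end{theorem}

For integers $t,P\geq2$, put
\begin{equation}\label{EqParam}
m=\lceil8^t(P\log q+2)\rceil,\quad h=\lceil\log_2m\rceil+\lceil\log_2t\rceil .
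\end{equation}
Let $\Phi^*=\bigoplus_{s=1}^m\bigwedge_{j=1}^t\Phi^{sj}$, where the $\Phi^{sj}$ are copies of $\Phi$ on disjoint leaves. With balanced trees, this adds depth at most $h$.

\begin{lemma}\label{LemInter}
Let the source of $\Phi$ have $t$ presentations on $J'$, with supports $W_i^1,\dots,W_i^t$. Suppose that the sets $Z_i=\bigcup_j(W_i^j)^{+Th}$, $i\in J'$, are disjoint and have at most $P$ sites each. Then the source $X^*$ of $\Phi^*$ has a presentation on $J'$ with supports
$$W_i^*=\bigcap_{j=1}^t(W_i^j)^{+Th},$$
in which each lane of $J'$ is free with probability at least $3/4$.
\end{lemma}
\begin{IEEEproof}
Equip each copy $\Phi^{sj}$, independently, with the $j$-th presentation. Take as seed all their seeds and the noise in the new gadgets. Call row $s$ {\em live} for $i$ if lane $i$ is free in all $t$ copies of that row. For each $i\in J'$, add to the seed the free bits of lane $i$ in the rows that are not live for $i$.

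The remaining randomness consists of independent uniform matrices $U_i$ of size $\mu_i\times t$, where $\mu_i$ is the number of rows live for $i$. By locality, column $j$ of $U_i$ affects $X^*$ only on $(W_i^j)^{+Th}$. So $X^*$ is constant outside the sets $Z_i$, and on $Z_i$ it is a function of $U_i$. The lane $i$ lies in no support of another lane, because the $Z_i$ are disjoint. Its values in the rows that are not live are thus constant, and $X_i^*$ is $\mathrm{GIP}(U_i)$ plus a constant.

Add $[U_i]$ to the seed, formed with $\varphi=X_i^*$ and with $\psi$ equal to the restriction of $X^*$ to $Z_i\setminus W_i^*$. Declare $i$ free when $[U_i]$ is a pair. Conditions 1 and 2 follow.

Each coordinate of $\psi$ ignores some column of $U_i$. The indicator of a fibre of $\psi$ is therefore a product as in Theorem~\ref{ThBNS}, and there are at most $q^P$ fibres. Rows are live for $i$ independently, each with probability at least $2^{-t}$. By (\ref{EqPair}), the probability that $i$ is not free is at most
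\begin{align*}
q^P\,\E\, e^{-4^{1-t}\mu_i}&\leq q^P\big(1-2^{-t}(1-e^{-4^{1-t}})\big)^m\\
&\leq q^Pe^{-m8^{-t}}\leq e^{-2}<1/4 .
\end{align*}
\end{IEEEproof}

\subsection{Reducing the load}

\begin{lemma}\label{LemRound}
Let $t,P\geq2$ and $a\geq1$ be integers, let $h$ be given by (\ref{EqParam}), and let $R=aTh$. Let the source of $\Phi$ have a proper presentation on $J$, and let $J_0\subset J$ satisfy:
\begin{enumerate}
\item[(i)] $|Y_i^{+R}|\leq P$ for $i\in J_0$, and $J_0$ splits into at most $P$ separated classes;
\item[(ii)] for $i\in J_0$, the sites of $W_i^{+R}$ that do not know $i$ are covered by fewer than $t^a$ subsets of $W_i^{+R}$, none of which knows $i$.
\end{enumerate}
Put $H=ah+\lceil\log_2P\rceil$. Then copies of $\Phi$ can be fed into a formula of depth at most $H$ so that the new source has a proper presentation on $J_0$ with load at most $32\,\beta(TH+T)\log q$.
\end{lemma}
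\begin{IEEEproof}
Fix a class $J'$. Pad each cover with empty sets, so that it reads $S_{il}$, $1\leq l<t^a$. Lemma~\ref{LemClean} gives $t^a-1$ presentations on $J'$, with supports $Y_i\setminus S_{il}^{+R}$. Dropping the lanes outside $J'$ from the given presentation provides one more, with supports $W_i$.

Let $\Phi_0=\Phi$ and $\Phi_{r+1}=\Phi_r^*$. Applying Lemma~\ref{LemInter} to groups of $t$ presentations gives $t^{a-1}$ presentations for $\Phi_1$, then $t^{a-2}$ for $\Phi_2$, and finally one for $\Phi_a$. At the $r$-th application $Z_i\subset Y_i^{+rTh}\subset Y_i^{+R}$, so (i) supplies the hypothesis of that lemma. The last support of lane $i$ is contained in
$$W_i^{+R}\cap\bigcap_l\big(Y_i\setminus S_{il}^{+R}\big)^{+R}\ \subset\ W_i^{+R}\setminus\bigcup_lS_{il}\ \subset\ O_i,$$
where $O_i$ is the set of sites of $W_i^{+R}$ that know $i$. The only lane in $W_i^{+R}$ is $i$, so this presentation is proper.

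The formula $\Phi_a$ does not depend on the class. Take the XOR of one copy of $\Phi_a$ for each class, presented on that class. Use as seed their seeds and the new noise. By properness, a lane of $J_0$ is constant in every copy but the one for its own class. Its new value is thus its value in that copy plus a constant. This gives a proper presentation on $J_0$ with supports $O_i^{+D}$, where $D=T\lceil\log_2P\rceil$.

If a cell $v$ lies within distance $D+T$ of $O_i$, then the set $\{v\}^{+(D+T)}$ knows $i$. By Lemma~\ref{LemCount}, this happens for at most $32\,\beta(R+D+T)\log q$ lanes, and $R+D=TH$.
\end{IEEEproof}

The new load depends on the old supports only through $\log P$, $t$ and $a$. The lemma can therefore be iterated until the dependence on $k$ disappears.

\begin{theorem}[Localization]\label{ThLocal}
There are constants $C_0$ and $N_0$ with the following property. Let $N\geq N_0$ be an integer, and consider any processor with $k\leq N$ and $\rho T\leq\log^2N$. Then some formula of depth at most $C_0\log N$ has a source with a proper presentation on at least $k/2$ lanes, whose load is at most
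$$L=C_0\big(T\log^2(2\rho T)\big)^d .$$
\end{theorem}
\begin{IEEEproof}
{\em First round.} Start from the presentation of a leaf. Take $P=N^3$, $t=\lceil\log N\rceil$ and $a=3d+4$. Then $h=O(\log N)$ and $R=O(\log^3N)$. There are at most $P$ sites, so (i) holds with classes of one lane.

For (ii), let $S$ contain each cell independently with probability $\sigma=(256\,\rho\,\beta(R)\log q)^{-1}$. By Lemma~\ref{LemCount}, $S$ knows at most $k/8$ lanes on average. So the set $J_0$ of lanes that $S$ knows with probability at most $1/2$ has at least $3k/4$ elements.

Fix $i\in J_0$. If $A$ is a set of at least $16/\sigma$ cells, Chebyshev's inequality gives $|S\cap A|\geq\sigma|A|/2$ with probability at least $3/4$. Hence some set that does not know $i$ covers a fraction $\sigma/2$ of $A$. Apply this repeatedly to the uncovered cells that do not know $i$. After at most $\lceil2\sigma^{-1}\log n\rceil$ choices, fewer than $16/\sigma$ are left, and these are covered by singletons. The cover has $O(\log^{3d+3}N)$ members, which is less than $t^a$ for large $N$.

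Lemma~\ref{LemRound} now gives a formula of depth $O(\log N)$ and a proper presentation on $J_0$ with load $O(\log^{3d}N)$.

{\em Later rounds.} Suppose that the current load $\ell$ exceeds $L$, and put $x=2\rho T\ell$. If $C_0$ is large, so is $x$. The supports contain at most $\rho k\ell$ cells in all, counted with multiplicity. Drop the lanes whose support has at least $\rho\ell^2$ cells. At most $k/\ell$ lanes are lost, and now $|W_i|\leq x^2$.

Take $P=x^{6d+9}$, $t=2$ and $a=\lceil\log_2P\rceil$. Then $H=O(\log^2x)$ and $R=O(T\log^2x)$, so that $\beta(2R)\leq x^{2d}$. It follows that
$$|K_i|\leq\ell\,|W_i|\,\beta(2R)\leq x^{2d+3},\qquad|Y_i^{+R}|\leq x^{4d+5}.$$
The relation $j\in K_i$ is symmetric. If $Y_i^{+R}$ meets $Y_{i'}^{+R}$, then $i'$ is reached from $i$ in three steps of this relation. There are at most $P$ such $i'$, including $i$. Greedy colouring gives (i), with $J_0$ the set of all remaining lanes. Singletons give (ii), because $|W_i^{+R}|<P\leq2^a$.

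By Lemma~\ref{LemRound}, the new load is $O((T\log^2x)^d)$, with a constant independent of $C_0$. Write $\ell=y\,(T\log^2(2\rho T))^d$, where $y>C_0$. Then $\log x=O(\log y\cdot\log(2\rho T))$, and the new load is $O(\ell\,y^{-1}\log^{2d}y)$. This is at most $\ell/2$ if $C_0$ is large.

Repeat until the load is at most $L$. Since the load is at least halved each time, at most $2k/L\leq k/4$ lanes are dropped altogether. There are $O(\log\log N)$ later rounds, and each adds depth $O((\log\log N)^2)$. The total depth is $O(\log N)$, again with a constant independent of $C_0$.
\end{IEEEproof}

\section{Reliable computation\label{SecReliable}}

The processors of this section use the symbols $0$ and $1$, and read any other symbol as $0$. A {\em location} is a cell at one step of one gate of the formula. A {\em fault} gives a location an arbitrary value.

The first lemma lays out in $\mathbb{Z}^d$ a scheme with products of Reed--Solomon codes. The use of these codes with degree reduction is due to Spielman \cite{Spielman96}. The use of many factors, decoded one direction at a time, is due to Anshu et al.\ \cite{Anshu26}. A direct proof is given for the case needed here.

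\begin{lemma}\label{LemOuter}
For every integer $s\geq3$ there is a processor of width at least $s$, with
$$n\leq s\,e^{O(\sqrt{\log s})},\qquad T\leq s^{1/d}e^{O(\sqrt{\log s})},$$
which evaluates every formula correctly whenever at most $s$ faults occur at each gate.
\end{lemma}
\begin{IEEEproof}
Let $u=1+\lceil\sqrt{\log s}\rceil$, and let $Q$ be the least power of two with $Q^{u-1}>3\cdot64^us$. Then $Q\leq e^{O(\sqrt{\log s})}$ and $Q^u\leq s\,e^{O(\sqrt{\log s})}$. Put $\Delta=(Q/8)^u$, so that $8^uQs<\Delta/3$.

{\em Code.} Fix $A\subset\mathbb{F}_Q$ of size $Q/4$. The lanes are the points of $A^u$, of which there are more than $s$. A word is encoded as the table on $\mathbb{F}_Q^u$ of its interpolating polynomial, of degree less than $Q/4$ in each variable. A table is {\em good} for the word if it differs from this one in fewer than $\Delta/3$ points. Distinct codewords differ in more than $(3Q/4)^u$ points, so a good table can be decoded.

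{\em Gadgets.} In round $0$ the two tables are added, or multiplied, point by point. In round $j=1,\dots,u$, each line in direction $j$ is decoded as a polynomial of degree less than $Q/2$, with up to $Q/4$ errors corrected. The line is then replaced by the polynomial of degree less than $Q/4$ that has the same values on $A$. Without errors, round $j$ reduces the degree in variable $j$, raises no other degree, and keeps the values on $A^u$. The last table is then the codeword of the result.

{\em Errors.} Suppose that the operands are good, and that in each round faults spoil at most $s$ lines. A {\em $j$-flat} is a subset of $\mathbb{F}_Q^u$ obtained by fixing the last $u-j$ coordinates. We claim that the wrong points after round $j$ are covered by $o_j$ such flats and $f_j$ further points, where $o_0<\Delta$, $f_0=0$ and
$$o_j\leq8o_{j-1}/Q,\qquad f_j\leq8f_{j-1}+Qs .$$
After round $0$ there are fewer than $2\Delta/3+Qs<\Delta$ wrong points. In round $j$, an unspoiled line with a wrong output has more than $Q/4$ wrong inputs. So it meets at least $Q/8$ of the listed $(j-1)$-flats, or contains at least $Q/8$ of the further points. In the first case, all these flats lie in the $j$-flat through the line, and at most $8o_{j-1}/Q$ $j$-flats are of this kind. The second case concerns at most $8f_{j-1}/Q$ lines. This proves the claim. It gives $o_u<1$ and $f_u\leq8^uQs$, so the output is good.

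{\em Layout.} The work on one line is a Boolean circuit of size $Q^{O(1)}$. It can be done in $Q^{O(1)}$ steps inside a cube of side $Q^{O(1)}$. Pack $Q^{u-1}$ such cubes into a cube of side $\Lambda\leq s^{1/d}e^{O(\sqrt{\log s})}$. A register stores one line in direction $u$ in each small cube. It uses alternate cells, so that the first step can place the second operand beside the first.

Between rounds, the bits are permuted so that each small cube holds a line in the next direction. Any permutation of a grid of side $\Lambda$ is a product of $O(d\Lambda)$ layers of disjoint swaps of adjacent cells \cite{ACG94}. Hence $T=O(u(\Lambda+Q^{O(1)}))$. A fault during the work on a line spoils only that line. A fault during a permutation changes one bit, and spoils at most the line that receives it.
\end{IEEEproof}

The second lemma lowers the noise level. It is the usual hard-wired concatenation \cite{Cirelson78}, analysed by level reduction as in \cite{AGP06}. Random faults are {\em $p$-sparse} if every set $S$ of locations is entirely faulty with probability at most $p^{|S|}$.

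\begin{lemma}\label{LemInner}
There is a constant $B=B(d)\geq1$ such that every binary processor $\Pi$ is simulated by a binary processor $\Pi'$ with at most $B$ times as many cells and $B$ times as many steps, in the following sense. A run of $\Pi'$ on a formula with $p$-sparse faults returns the same word as a run of $\Pi$ with $(Bp)^2$-sparse faults.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=4\cdot5^d$, $\theta=2\kappa-1$ and $r=4\theta+1$. Replace each cell by a {\em colony}, a cube of constant side that holds $r$ replicas of the bit. The encoder makes the replicas, and the value of a colony is their majority.

Replace each step by a {\em period} of $\theta+2$ stages. In the first stage, a colony copies the replicas of the colonies that its rule reads. It then computes $r$ new replicas, each from a private copy of these data, by taking majorities and applying the rule. In each of the other $\theta+1$ stages, it replaces its replicas by $r$ separately computed majorities of them.

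All this takes a constant number of adjacent copies, swaps and Boolean operations. Two operands are placed side by side as in Lemma~\ref{LemOuter}. Data cross between colonies only by being copied directly from their source colony. At all times, a cell in use holds a copy of one input replica of the stage, or a value that serves one output replica. So a fault spoils at most one input replica or one output replica.

If a colony suffers at most $\theta$ faults in a period, one of its voting stages has no fault and ends unanimous. From then on, at most $\theta$ replicas dissent at the end of each stage.

The {\em zone} of a location of $\Pi$ consists of the colonies of the cells within distance $1$, during the corresponding period and the periods immediately before it, of which there are at most two. Suppose that the zone contains at most $\theta$ faults. Then each colony that is read has at most $\theta$ dissenting replicas. Every majority taken for this location has at most $2\theta<r/2$ wrong inputs, and the new value of the colony obeys the rule of $\Pi$. Declare the other locations of $\Pi$ faulty.

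A zone has at most $B$ locations, for a constant $B$, and meets at most $\kappa$ zones, itself included. Any set $S$ of locations of $\Pi$ thus contains at least $|S|/\kappa$ with disjoint zones. If $Bp\leq1$, all of these are faulty with probability at most $(Bp)^{(\theta+1)|S|/\kappa}=(Bp)^{2|S|}$. If $Bp>1$, there is nothing to prove.
\end{IEEEproof}

\section{A coding theorem and its converse\label{SecCoding}}

\begin{theorem}\label{ThCoding}
There is $\delta_0=\delta_0(d)>0$ such that, if $\delta\leq\delta_0$, $M\geq16$ and $\log M\leq k\leq M$, then there is an $M$-reliable processor of width $k$ with
$$\rho\leq e^{O(\sqrt{\log\log M})},\quad T\leq(\log M)^{1/d}e^{O(\sqrt{\log\log M})}.$$
Its error probability on formulas with at most $M$ gates is at most $1/M$.
\end{theorem}
\begin{IEEEproof}
Take the processor of Lemma~\ref{LemOuter} with $s=\lceil3\log M\rceil$. Each of its gadgets has $z=s^{O(1)}$ locations. Put $\delta_0=1/(eB^2)$ and apply Lemma~\ref{LemInner} $j$ times. The physical faults are $\delta$-sparse, and each level squares the quantity $B^2p$. So the simulated faults are $p$-sparse with $p\leq\exp(-2^j)$.

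Choose the least $j$ with $\exp(-2^j)\leq1/(ez)$. Space and time grow by a factor $B^j=(\log s)^{O(1)}$. A given gate suffers more than $s$ simulated faults with probability at most $(zp)^s\leq M^{-3}$.

Place $\lceil k/s\rceil$ such processors side by side. Since $s=O(k)$, the bounds on $\rho$ and $T$ hold. The error probability is at most $kM\cdot M^{-3}\leq1/M$.
\end{IEEEproof}

\begin{theorem}[Strong converse]\label{ThConverse}
For all $d$, $q$ and $0<\delta<1$ there are constants $C\geq1$ and $c>0$ with the following property. Let $k\geq8$ and $M\geq k^C$. If a processor of width $k$ satisfies
\begin{equation}\label{EqTrade}
\rho\,\big(T\log^2(2\rho T)\big)^d\leq c\log M,
\end{equation}
then there is a formula with at most $M$ gates on which, for uniform operands, every decoder is correct with probability at most $2^{1-k/4}$. In particular, the processor is not $M$-reliable.
\end{theorem}
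\begin{IEEEproof}
Put $C=4(C_0+2)$ and $N=\lceil M^{1/C}\rceil$, so that $k\leq N\leq M^{2/C}$. The left side of (\ref{EqTrade}) is at least $\rho T(\log2)^{2d}$. For small $c$, this forces $M$ to be large and $\rho T\leq\log M\leq\log^2N$. Theorem~\ref{ThLocal} applies. It gives a formula $\Phi$ with at most $N^{C_0}$ leaves, and a proper presentation on at least $k/2$ lanes with load at most $L$.

Call one of these lanes {\em short} if $W_i^{+T}$ has at most $w=4\rho L$ cells. The sets $W_i^{+T}$ have at most $\rho kL$ cells in all, counted with multiplicity. So at least $k/4$ lanes are short.

Let $\Psi$ be the XOR of two copies of $\Phi$. Condition on the seed of the first copy, on the source of the second, and on the noise in the last gadget. Call lane $i$ {\em erased} if it is free in the first copy and every cell of $W_i^{+T}$ is hit after the last step. A short lane is erased with probability at least $p=\frac34\delta^w$. By locality, the output register of $\Psi$ does not depend on the bits of the erased lanes.

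Now take the XOR of $\nu=\lceil k/p\rceil$ independent copies of $\Psi$. Except with probability $k(1-p)^\nu\leq ke^{-k}$, every short lane is erased in some copy. Condition on the data above for each copy, on all free bits that are not erased, and on the noise in the new gadgets. The final register is then determined. By properness, the true values of the lanes erased in some copy are still independent and uniform. So every decoder is correct with probability at most
$$2^{-k/4}+ke^{-k}\leq2^{1-k/4}\leq1/2 .$$

The number of gates is less than
$$2\nu N^{C_0}\leq4kN^{C_0}\delta^{-w}\leq N^{C_0+2}\delta^{-w}\leq\sqrt M\,\delta^{-w}.$$
By (\ref{EqTrade}), $w\leq4C_0c\log M$. Hence $\delta^{-w}\leq\sqrt M$ when $c$ is small.
\end{IEEEproof}

\begin{corollary}
The capacity is zero for every dimension, every finite alphabet and every noise level $0<\delta<1$. If moreover $\delta\leq\delta_0$ and $k^C\leq M\leq e^k$, then, as $M\to\infty$,
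$$\Gamma(k,M)=(\log M)^{1/d+o(1)}.$$
\end{corollary}
\begin{IEEEproof}
Since $\rho\leq\rho^d$, Theorem~\ref{ThConverse} gives $\rho T\log^2(2\rho T)>(c\log M)^{1/d}$ for every $M$-reliable processor with $k\geq8$ and $M\geq k^C$. Thus
$$\Gamma(k,M)=\Omega\left(\frac{(\log M)^{1/d}}{(\log\log M)^2}\right),$$
which tends to infinity. Theorem~\ref{ThCoding} gives the upper bound.
\end{IEEEproof}

\section{Discussion and conclusion}

For gate-by-gate computation in $\mathbb{Z}^d$, the answer to Elias's question is negative, with no hypothesis on the code. The gain that coding can bring is set by the dimension. On a line, von Neumann's logarithm is optimal up to lower order factors. In the plane it can be lowered to its square root, and in space to its cube root.

The converse uses only three facts about gadgets. Once the noise is fixed, an output cell depends on the operands within distance $T$. Equal subformulas are implemented in the same way, with independent noise. Output cells are hit independently. The converse therefore still holds if gadgets compute perfectly and at no cost within radius $T$, if they use shared randomness, or if the code and the gadgets change with the height of the gate.

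The restrictions are as follows. The converse concerns processors that keep each intermediate word in a register on the same set of cells and can combine any two such registers. It is not a lower bound for an arbitrary machine that evaluates a given formula by other means. It uses both AND and XOR, and says nothing about a processor that offers only one of them. It also needs balls to grow slowly: with exponential growth, a round of Lemma~\ref{LemRound} may increase the load, so arbitrary wiring is not covered. The coding theorem uses rules that depend on position and time, unlike the homogeneous automata of \cite{GacsReif88,Gacs89,Gacs01}.

Finally, Theorem~\ref{ThCoding} meets the trade-off $\rho T^d\geq(\log M)^{1-o(1)}$ at the end where the redundancy is small. This is the end that minimizes the cost. Whether the rest of the curve can be reached is not settled here.

\end{document}
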